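# A Short Proof that Unary ILP Is Tractable on Signed Clique-width Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiben, Ganian, Knop and Ordyniak (IJCAI 2018) showed that an integer linear program $I$ with finite domains and all numbers written in unary can be solved in time $\mathcal{O}(|I|^{4k}\cdot|T|)$, given a signed $k$-expression tree $T$ of its incidence graph. We give a shorter, self-contained proof of this theorem with the same running time.

Our algorithm has one nontrivial step: it combines partial assignments and, among those that leave the same system of inequalities behind, keeps a best one. It never reads a label of the expression, and its correctness does not depend on clique-width. The labels are needed only in one counting argument.

## 1 Introduction

Integer Linear Programming (ILP) is NP-hard, but it becomes tractable when its numbers are small and its variables and constraints interact in a sufficiently tree-like way [Jansen and Kratsch, 2015; Ganian *et al.*, 2017]; see the survey of Ganian and Ordyniak [2019]. Eiben *et al.* [2018] extended this line of work to dense instances. Their main theorem concerns UNARY ILP, where domains are finite and both domains and coefficients are encoded in unary. It solves an instance $I$ in time $\mathcal{O}(|I|^{4k}\cdot|T|)$ when a signed $k$-expression tree $T$ of the incidence graph is supplied.

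The original proof first separates the labels of variables from those of constraints. It then defines signatures in terms of these labels and maintains a table indexed by signatures. Each of the four node types of $T$ needs its own rule for computing the table, and each rule has to be checked against the meaning of a signature.

In this paper, we prove the same theorem without such rules. Substituting a partial assignment into $I$ and removing plainly redundant inequalities leaves a system that we call its *residual*. We go up the tree and keep one best partial assignment per residual. The proof then consists of two independent facts.

- Nothing is lost, because assignments with the same residual have the same feasible completions (Lemma 2).
- Few assignments are kept, because a residual is determined by one number per label (Lemma 3).

Relabeling and edge insertion require no computation, and no statement about signatures has to be carried through an induction. The expression needs no normal form: variables and constraints may share labels, and an edge may be inserted repeatedly.

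**Related Work and Technical Remarks.** The closest work is that of Eiben *et al.* [2018]. The sums and minimum slacks counted in Lemma 3 are the quantities stored in their signatures. Our contribution is to remove these quantities from the algorithm and from its correctness proof.

The other ingredients also have precedents. Identifying partial assignments that leave the same subproblem is the basis of caching in constraint programming [Chu *et al.*, 2012]. Merging parallel inequalities is a standard presolving step [Andersen and Andersen, 1995], and keeping one representative per equivalence class is familiar from graph decompositions [Bui-Xuan *et al.*, 2011]. Bova and Szeider [2017] count the subfunctions of a Boolean function along a tree of variables. Capelli *et al.* [2026] use such counts to analyze a compilation algorithm that does not itself refer to them, and our proof is divided in the same way.

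Del Pia [2025], building on Sæther *et al.* [2014], treats the more general setting of separable constraints through *projection-width*. His algorithm constructs two families of projections, one bottom-up and one top-down, and then runs a dynamic program over linked pairs of projections. Reaching signed clique-width by that route takes this machinery together with a bound on projection-width. Our algorithm makes one pass and does not enumerate possible contributions of the unassigned variables.

As in the original theorem, the expression is part of the input. Running times refer to the usual unit-cost RAM. We use no earlier result in the proof.

## 2 Preliminaries

### 2.1 Integer Linear Programming

An instance $I=(X,\mathrm{dom},\mathcal{F},\epsilon)$ of UNARY ILP has a set $X$ of variables, a finite nonempty integer interval $\mathrm{dom}(x)$ for each $x\in X$, a set $\mathcal{F}$ of constraints, and an objective $\epsilon=\sum_{x\in X}s_x x$. A constraint $A$ has the form $\sum_{x\in X}c_{A,x}\,x\le b_A$. All coefficients are integers, and each constraint is stored as $b_A$ together with the sorted list of its non-zero terms.

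Let $d_x=\max_{d\in\mathrm{dom}(x)}|d|$ and $|A|=|b_A|+\sum_{x:\,c_{A,x}\neq0}(|c_{A,x}|+1)$. Following Eiben *et al.* [2018], the size of $I$ is

$$N=|I|=\sum_{x\in X}(|s_x|+d_x+1)+\sum_{A\in\mathcal{F}}|A|.$$

In particular, there are $\mathcal{O}(N)$ variables, constraints and non-zero terms. Instances with $N\le1$ are trivial, so let $N\ge2$.

An *assignment* $\alpha$ of $Y\subseteq X$ gives each $x\in Y$ a value in $\mathrm{dom}(x)$. Its *value* is $\epsilon(\alpha)=\sum_{x\in Y}s_x\alpha(x)$, and the *slack* it leaves in a constraint $A$ is

$$\mathrm{sl}_A(\alpha)=b_A-\sum_{x\in Y}c_{A,x}\,\alpha(x).$$

A *solution* is an assignment of $X$ that satisfies all constraints. To *solve* $I$ is to output a solution of maximum value or to report that no solution exists. For an assignment $\sigma$ of $X$, we write $\sigma[\alpha]$ for the result of overwriting $\sigma$ with $\alpha$ on $Y$.

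The *signed incidence graph* $H_I$ is the bipartite graph with sides $X$ and $\mathcal{F}$ in which $x$ and $A$ are adjacent when $c_{A,x}\ne0$. The number $c_{A,x}$ is called the *sign* of this edge.

### 2.2 Clique-width

A *signed $k$-expression tree* $T$ is a rooted tree that builds a graph with vertex labels from $\{1,\dots,k\}$. Each leaf creates one labeled vertex. Each inner node does one of the following:

1. It takes the disjoint union of the graphs of its two children (a $\oplus$ node).
2. It changes every label $i$ to $j$ in the graph of its only child.
3. It joins every vertex labeled $i$ to every vertex labeled $j\neq i$ by an edge of a specified sign, in the graph of its only child.

Suppose that $T$ builds $H_I$. For a node $t$, let $V_t$ be the set of vertices created in the subtree of $t$, and let $X_t=V_t\cap X$. The labels at $t$ partition $V_t$ into at most $k$ nonempty *classes*. We need just one standard property of expressions.

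**Observation 1.** If $v,v'$ lie in the same class at $t$ and $z\notin V_t$, then in $H_I$ the vertex $z$ is adjacent to neither of them, or to both with the same sign.

Indeed, edges between $z$ and $V_t$ can be inserted only above $t$. There $v$ and $v'$ always share a label, so every insertion treats them alike.

## 3 Solving ILP along a Signed Expression

We now prove the main theorem of Eiben *et al.* [2018].

**Theorem 1.** *Given an instance $I$ of* UNARY ILP *and a signed $k$-expression tree $T$ of $H_I$, one can solve $I$ in time $\mathcal{O}(|I|^{4k}\cdot|T|)$.*

### 3.1 Residuals and the Algorithm

Let $\alpha$ be an assignment of $Y\subseteq X$. Its *residual* $R(\alpha)$ is the system over $X\setminus Y$ obtained in three steps.

1. Substitute $\alpha$, so that each constraint $A$ becomes $\sum_{x\notin Y}c_{A,x}\,x\le\mathrm{sl}_A(\alpha)$.
2. Among inequalities with the same left side, keep only one with the smallest right side.
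3. If an inequality $0\le r$ remains, write it as $0\le0$ when $r\ge0$, and as $0\le-1$ otherwise.

For example, take the constraints $2x+z\le5$, $x+y+z\le4$ and $x-y\le1$. The assignments $(x,y)=(2,1)$ and $(x,y)=(1,2)$ both have the residual $\{z\le1,\ 0\le0\}$.

Steps 2 and 3 do not change which assignments satisfy the system. Hence $\sigma[\alpha]$ is a solution exactly when the restriction of $\sigma$ to $X\setminus Y$ satisfies $R(\alpha)$. This gives the following.

**Observation 2.** Let $\alpha,\alpha'$ be assignments of $Y$ with $R(\alpha)=R(\alpha')$, and let $\sigma$ be an assignment of $X$. Then $\sigma[\alpha]$ is a solution if and only if $\sigma[\alpha']$ is.

**The algorithm.** Working from the leaves to the root, compute for each node $t$ a list $L_t$ of assignments of $X_t$.

- At a leaf, list all assignments of $X_t$. For a constraint leaf this is just the empty assignment.
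- At a node with one child, reuse the child's list.
- At a $\oplus$ node with children $u$ and $w$, form all *candidates* $\alpha_u\cup\alpha_w$ with $\alpha_u\in L_u$ and $\alpha_w\in L_w$. For each residual that occurs, keep one candidate of maximum value with that residual.

Output a best solution in the list of the root. If that list contains no solution, report that $I$ has none.

### 3.2 Proof of Theorem 1

The first lemma shows that the lists keep enough assignments.

**Lemma 2.** *For every node $t$ and every solution $\sigma$, there is $\alpha\in L_t$ such that $\sigma[\alpha]$ is a solution and $\epsilon(\sigma[\alpha])\ge\epsilon(\sigma)$.*

*Proof.* We use induction on $T$. At a leaf, take the restriction of $\sigma$ to $X_t$. At a node with one child, neither the variable set nor the list changes.

Let $t$ be a $\oplus$ node with children $u$ and $w$. Apply the hypothesis at $u$ to $\sigma$, and then at $w$ to the resulting solution. Since $X_u$ and $X_w$ are disjoint, this yields a candidate $\alpha'=\alpha_u\cup\alpha_w$ such that $\sigma[\alpha']$ is a solution of value at least $\epsilon(\sigma)$. The algorithm keeps some $\alpha$ with $R(\alpha)=R(\alpha')$ and $\epsilon(\alpha)\ge\epsilon(\alpha')$. By Observation 2, $\sigma[\alpha]$ is a solution, and its value is at least that of $\sigma[\alpha']$. □

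The second lemma shows that the lists are short. It is the only place where the labels are used.

**Lemma 3.** *For every node $t$, the assignments of $X_t$ have at most $2N^{2k-1}$ distinct residuals.*

*Proof.* We may assume $X_t\neq\emptyset$, as otherwise there is only one assignment. Given an assignment $\alpha$ of $X_t$, record one number for each class $W$ at $t$:

- **(a)** if $W$ contains only variables, the sum $\sum_{x\in W}\alpha(x)$;
- **(b)** if $W$ contains only constraints, the least slack $\min_{A\in W}\mathrm{sl}_A(\alpha)$;
- **(c)** if $W$ contains both, a bit telling whether some constraint in $W$ has negative slack.

A class of type (c) has no neighbor outside $V_t$. By Observation 1, such a neighbor would be adjacent to both a variable and a constraint, which is impossible in $H_I$.

We claim that the recorded numbers determine $R(\alpha)$. The left sides produced by Step 1 do not depend on $\alpha$. For the right sides, Observation 1 gives the following.

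- A constraint outside $V_t$ has one common coefficient on each class of type (a), and coefficient $0$ on the variables in classes of type (c). Its slack is therefore determined by the recorded sums.
- The constraints in a class of type (b) agree on the coefficient of every variable outside $X_t$. They get the same left side, so Step 2 depends only on their least slack.
- The constraints in a class of type (c) get the left side $0$. After Steps 2 and 3, it only matters whether one of them has negative slack.

This proves the claim, and it remains to count. Let $D=\sum_{x\in X}d_x$, so that $D<N$. A sum in (a) lies in $[-D,D]$. Thus a class of type (a) or (c) allows at most $2N\le N^2$ values. Every constraint $A$ satisfies $|A|+(D+1)\le N$, and so

$$|\mathrm{sl}_A(\alpha)|\le|A|\cdot(D+1)\le N^2/4.$$

Thus a class of type (b) allows at most $N^2/2+1\le N^2$ values. There are at most $k$ classes, and at least one contains a variable. This leaves at most $2N\cdot(N^2)^{k-1}$ possible records. □

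*Proof of Theorem 1.* The algorithm outputs only solutions. If $I$ has a solution, then applying Lemma 2 at the root to an optimal one shows that the root's list contains an optimal solution. So the algorithm is correct.

**Running time:** A leaf lists at most $2N$ assignments. By Lemma 3, every list therefore has at most $2N^{2k-1}$ entries, and a $\oplus$ node has at most $4N^{4k-2}$ candidates.

Each candidate is handled in time $\mathcal{O}(N^2)$. Its value and slacks take time $\mathcal{O}(N)$, and comparing all pairs of left sides for Step 2 takes time $\mathcal{O}(N^2)$. All residuals at a node have the same left sides, which we order by first appearance in $\mathcal{F}$. A residual is then identified by its right sides, a string of $\mathcal{O}(N\log N)$ bits. A binary trie of these strings lets us look up and update the best candidate for a residual in time $\mathcal{O}(N\log N)$.

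Hence a $\oplus$ node takes time $\mathcal{O}(N^{4k})$. The same bound covers every other node and the final scan of the root's list. The total is $\mathcal{O}(N^{4k}\cdot|T|)$, with a constant independent of $k$. □

## 4 Concluding Remarks

We have reduced the theorem of Eiben *et al.* [2018] to an exchange argument and a count of residuals. The algorithm reads only the shape of $T$ and the vertices at its leaves. Theorem 1 therefore remains true if all labels and signs are erased from $T$ and $k$ is not supplied.

Lemma 2 holds for every binary tree whose leaves are the variables. Any other structural condition that supplies such a tree with polynomially many residuals per node would thus make the same algorithm polynomial for UNARY ILP.
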